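# Optimal Metric Compression in the Intrinsic Dimension, with a Phase Transition in $\ell_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric sketch is a bit string from which every distance among $n$ labeled points can be read off up to a factor of $1+\epsilon$. Indyk and Wagner showed that Euclidean metrics with distances in $[1,\Phi]$ take $\Theta(\epsilon^{-2}\log n+\log\log\Phi)$ bits per point. We determine how far this can be improved when the points have doubling dimension at most $k$, in every $\ell_p$ with $1\le p<\infty$ and with no restriction on the ambient dimension. For small $\epsilon$, large enough $n$ and $\Phi\ge n^2$, the optimal number of bits per point is
$$\log n+\Theta(kA+\log\log\Phi).$$

For $1\le p\le2$ we have $A=\epsilon^{-2k/(k+2p)}$, and the hidden constants are absolute. For $p>2$, where the constants depend on $p$ and $k$, there is a transition at $k=2p$. Below it, $A$ has the Euclidean value $\epsilon^{-2k/(k+4)}$. Above it, $A=\epsilon^{-pk/(k+p^2)}$. At $k=2p$, the Euclidean value is multiplied by $(\log(1/\epsilon))^{2(p-2)/(p+2)}$.

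## 1 Introduction

The distances in a point set can be stored in fewer bits than its rounded coordinates, even after dimension reduction. Indyk and Wagner [IW17] proved this by compressing any $n$-point Euclidean metric to $O(\epsilon^{-2}\log(1/\epsilon)\log n+\log\log\Phi)$ bits per point. They later removed the factor $\log(1/\epsilon)$, matching their lower bound for all $\ell_p$ with $1\le p\le 2$ [IW22].

That lower bound comes from a set with $\Omega(n)$ equidistant points. It says little about data of low intrinsic dimension. The usual measure is the *doubling dimension*, which is at most $k$ if every ball can be covered by $2^k$ balls of half the radius. One cannot simply move such a set into a space whose dimension depends only on $k$: a recent preprint shows that this is impossible with bounded distortion, even for subsets of $\ell_2$ [Ope26].

It is natural to guess that $\epsilon^{-2}\log n$ should be replaced by $\epsilon^{-2}k$. For Euclidean metrics the truth is smaller, and in general the exponent of $\epsilon$ depends on both the dimension and the norm.

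**Our results.** We prove that $\ell_p$-metrics of doubling dimension at most $k$ take exactly $\log n+\Theta(kA+\log\log\Phi)$ bits per point, where $A=A_p(k,\epsilon)$ is defined by the following table.

| Range | $A_p(k,\epsilon)$ |
|---|---|
| $1\le p\le 2$ | $\epsilon^{-2k/(k+2p)}$ |
| $p>2$ and $k<2p$ | $\epsilon^{-2k/(k+4)}$ |
| $p>2$ and $k=2p$ | $\left(\epsilon^{-1}\log^{1-2/p}(1/\epsilon)\right)^{2k/(k+4)}$ |
| $p>2$ and $k>2p$ | $\epsilon^{-pk/(k+p^2)}$ |

Here $\epsilon$ is below a constant, and the lower bound assumes $n\ge 2^kA$ and $\Phi\ge n^2$. Constants are absolute for $p\le2$, and depend on $p$ and $k$ for $p>2$. We note three consequences.

- Every $n$-point metric has doubling dimension at most $\log n$. Hence the first row contains the optimal size bound of [IW22], and improves its main term whenever $k=o(\log n)$ and $\epsilon\to 0$. For example, the accuracy term for Euclidean sets with $k=4$ is $\Theta(1/\epsilon)$ bits per point.
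- The spaces $\ell_1$ and $\ell_2$ have the same worst-case sketch size, but different exponents at every fixed $k$.
- For $p>2$, the space $\ell_p$ compresses as well as Euclidean space precisely when $k<2p$. Thus for fixed $k$ the exponent equals $2k/(k+4)$ for all large finite $p$, although in $\ell_\infty$ it is at least $k$ (Observation 5.6).

These results concern the size of the sketch. Our estimation algorithm decodes the whole sketch, and we make no claim about running times.

**Related work.** The closest results are those of [IW17, IW22]. They also give $O((d+\log n)\log(1/\epsilon)+\log\log\Phi)$ bits per point in $\ell_p^d$, where $d$ is the *ambient* dimension. Alon and Klartag [AK17] found the optimal size for storing inner products with additive error, in every ambient dimension.

For arbitrary doubling metrics, Har-Peled and Mendel [HM06] give a distance oracle with $\epsilon^{-O(k)}$ words per point. For doubling subsets of $\ell_2$, the square root of the metric embeds with distortion $1+\epsilon$ in dimension $\tilde O(\epsilon^{-4}k^2)$ [GK11], later improved to $\tilde O(\epsilon^{-3}k)$ [BRS11]. This represents each point by that many numbers. Bartal and Gottlieb [BG14] extend such embeddings to $1\le p\le2$. We know of no earlier tight sketching bound for doubling subsets of $\ell_p$ with finite $p$.

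**Our techniques.** Like [IW17], we describe a point through its displacement from a nearby point in a hierarchy. The displacements are high-dimensional, so we store only their interactions.

The Euclidean exponent can be seen from a rough calculation. A displacement of length $1$ has about $R^k$ similar displacements within distance $R$. Its inner products with them are needed to precision $\epsilon R^2$. Listing them takes about $R^k$ bits, while a random sketch takes about $(\epsilon R^2)^{-2}$ bits. The two costs agree when $R^k=\epsilon^{-2k/(k+4)}$. To lose no logarithmic factor, we combine the methods: random hyperplane signs [GW95, Cha02] predict each inner product, and we entropy-code the prediction errors. The cost then decays geometrically on both sides of the critical radius. To obtain inner products for $p\le2$ we use Schoenberg's kernel at each scale, as is done for $\ell_2$ in [BRS11, GK11].

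For $p>2$ that kernel is not available. Two displacements $u,v$ separated by a vector $z$ interact roughly through $\sum_\omega |z_\omega|^{p-2}u_\omega v_\omega$. This is an inner product whose weights depend on the pair. Our main step replaces the coarse part of these weights by one common weight, a change of density in the sense of Maurey [Mau74]. Over $h$ levels of the hierarchy, the loss is $S_h^{1-2/p}$, where
$$S_h=\sum_{t=0}^h2^{t(k/2-p)}.\tag{1}$$
This sum causes the transition at $k=2p$. The estimate adapts Hedberg's proof of the Sobolev inequality [Hed72]. The fine part of the weights is handled by a truncated Mazur map.

The lower bounds perturb an ultrametric. For $p\le2$ the perturbations are the sparse vectors from the lower bound of [IW17], placed in new coordinates. For $p>2$ we place perturbations in the coordinates that the ultrametric already uses, where $|z|^{p-2}$ amplifies them. Writing each bit at all levels at once produces the same sum (1).

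## 2 Preliminaries and Formal Statements

We use the model of [IW17]. Let $X=\{1,\dots,n\}$ and let $\mathcal D$ be a family of metrics on $X$. A summary algorithm maps $D\in\mathcal D$ to a string of $b$ bits. Given this string and $x,y\in X$, an estimation algorithm must return a value in $[D(x,y),(1+\epsilon)D(x,y)]$. The least possible $b$ is denoted $b_{1+\epsilon}(\mathcal D)$. Our lower bounds use only that every metric has some correct sketch, so they also cover randomized summary algorithms.

Logarithms are to base $2$. Throughout, $\lambda=2^k\ge2$ is an integer. A metric has doubling dimension at most $k$ if each closed ball is covered by $\lambda$ closed balls of half the radius, with centers in $X$. Let $\mathcal D^k_p(n,\Phi)$ consist of all such metrics that have nonzero distances in $[1,\Phi]$ and are of the form $D(x,y)=\|f(x)-f(y)\|_p$, for some $d$ and some $f:X\to\mathbb R^d$.

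**Convention.** All constants, including $\epsilon_0$ below and those in $O,\Omega,\lesssim,\asymp$, are absolute when $1\le p\le2$. They depend only on $p$ and $k$ when $p>2$.

**Theorem 2.1 (upper bound).** *Let $1\le p<\infty$, $0<\epsilon\le\epsilon_0$ and $A=A_p(k,\epsilon)$. For all $n\ge2$ and $\Phi\ge4$,*
$$b_{1+\epsilon}(\mathcal D_p^k(n,\Phi))\le n\log n+O(nkA+n\log\log\Phi).$$

**Theorem 2.2 (lower bound).** *If in addition $n\ge2^kA$ and $\Phi\ge n^2$, then*
$$b_{1+\epsilon}(\mathcal D_p^k(n,\Phi))\ge n\log n+\Omega(nkA+n\log\log\Phi).$$

In every case $A\ge\epsilon^{-2/5}$, and multiplying $\epsilon$ by a constant changes $A$ by a constant factor. For $p\le2$,
$$A^{-p/k}=\epsilon\sqrt A.\tag{2}$$
For $p>2$, define $\gamma(h)=2^{-(2+k/2)h}S_h^{1-2/p}$. Then
$$\gamma(h)\asymp\epsilon\qquad\text{whenever }2^h\asymp A^{1/k}.\tag{3}$$
Indeed, $S_h\asymp1$ if $k<2p$, and $S_h=h+1$ if $k=2p$. If $k>2p$, the last term of $S_h$ dominates and $\gamma(h)\asymp2^{-(p+k/p)h}$. In all three cases, that last term gives
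$$2^{-(p+k/p)h}\le\gamma(h).\tag{4}$$

We use three standard facts.

**Fact 2.3.** *For an integer $m\ge0$, a ball of radius $2^mr$ contains at most $\lambda^{m+2}$ points with pairwise distances at least $r$.*

This follows by covering the ball with balls of radius $r/4$.

**Fact 2.4 ([Sch38]).** *For $1\le p\le2$, the points of a finite subset of $\ell_p$ can be assigned Euclidean unit vectors $g(x)$ with $\langle g(x),g(y)\rangle=\exp(-\|x-y\|_p^p)$.*

**Fact 2.5 (see [Bal90]).** *For $1\le p<\infty$, the space $\ell_2$ is linearly isometric to a subspace of $L_p$, and every finite subset of $L_p$ is isometric to a subset of some $\ell_p^d$.*

## 3 Summary Algorithm

Sections 3 and 4 prove Theorem 2.1. It suffices to obtain distortion $1+O(\epsilon)$. Fix $D\in\mathcal D_p^k(n,\Phi)$ with embedding $f$, and put
$$I=\lceil\log(1/\epsilon)\rceil,\qquad h=\lfloor(\log A)/k\rfloor-5.$$
Then $\lambda^{h+5}\le A$, $2^h\asymp A^{1/k}$ and $I^2=O(A)$. For $p\le2$ the integer $h$ may be negative. For $p>2$ we choose $\epsilon_0$ so that $h\ge1$.

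### 3.1 Building the Tree

Fix a root in $X$. Let $N_j=X$ for $j\le0$. For $j\ge1$, let $N_j$ be a maximal subset of $N_{j-1}$ that contains the root and has pairwise distances at least $2^j$.

The *level* $\operatorname{lev}(x)$ is the largest $j$ with $x\in N_j$. It is infinite for the root and lies in $[0,\log\Phi]$ otherwise. By maximality, each non-root $x$ can be given a *parent* $x^-\in N_{\operatorname{lev}(x)+1}$ with $D(x,x^-)<2^{\operatorname{lev}(x)+1}$.

Let $x^{(j)}$ be the first point of $N_j$ on the path from $x$ to the root. Levels increase strictly along this path, so
$$D(x,x^{(j)})<2^{j+1}.\tag{5}$$

### 3.2 Scales

We process the scales $\ell=\lceil\log\Phi\rceil,\dots,0$ in decreasing order. At scale $\ell$ there is a set $P_\ell$ of pending pairs. Initially it contains all ordered pairs of distinct points. Define
$$Q_\ell=\{(x,y)\in P_\ell:x^{(\ell-3)}\ne y^{(\ell-3)}\},\qquad F_\ell(x,y)=\big(D(x,y)/2^\ell\big)^p.$$

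If $Q_\ell\neq\emptyset$, we write a *message*, constructed below. Together with the tree and $Q_\ell$, it determines values $\hat F_\ell$ such that
$$|\hat F_\ell(x,y)-F_\ell(x,y)|\le\delta\qquad\text{for all }(x,y)\in Q_\ell,\tag{6}$$
where $\delta$ is a constant multiple of $\epsilon$. A pair in $Q_\ell$ is *settled* if $\hat F_\ell(x,y)>2^{-p}-\delta$. All other pairs of $P_\ell$ form $P_{\ell-1}$.

**Claim 3.1.** *Every pair in $P_\ell$ has distance at most $2^\ell$.*

*Proof.* This holds at the first scale. A pair in $P_\ell\setminus Q_\ell$ has distance less than $2\cdot2^{\ell-2}$ by (5). An unsettled pair in $Q_\ell$ has $F_\ell\le2^{-p}$ by (6). ∎

### 3.3 Chains

Fix $\ell$, and write $\tilde x=x^{(\ell-I)}$. By (5) and Claim 3.1,
$$F_\ell(\tilde x,\tilde y)=F_\ell(x,y)\pm O(\epsilon)\qquad\text{for }(x,y)\in Q_\ell.\tag{7}$$

The *chain* $C(x)$ is the tree path from $\tilde x$ up to $x^{(\ell)}$. The *nodes* of scale $\ell$ are the points of the chains $C(x)$ and $C(y)$, over all $(x,y)\in Q_\ell$. The *depth* of a node $a$ is
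$$\operatorname{dep}(a)=\max\{\ell-\operatorname{lev}(a),0\}\in\{0,\dots,I\}.$$
Depths along a chain are distinct, and its top node has depth $0$. A node $a$ of depth $i$ lies in $N_{\ell-i}$, and if $i\ge1$ then $D(a,a^-)<2^{\ell-i+1}$.

A pair of nodes $(a,b)$ is *linked* if $a\in C(x)$ and $b\in C(y)$ for some $(x,y)\in Q_\ell$. Let $n_{\ell,i}$ be the number of nodes of depth $i$ at scale $\ell$.

**Lemma 3.2.** *(i) Each node is linked to at most $\lambda^{j+5}$ nodes of depth $j$. (ii) For each $i$, $\sum_\ell n_{\ell,i}\le7n$.*

*Proof.* By (5) and Claim 3.1, linked nodes are within distance $5\cdot2^\ell$. So (i) follows from Fact 2.3.

For $i\ge1$, a point has depth $i$ at no more than one scale. For $i=0$, consider a node $a=x^{(\ell)}$, where $x$ occurs together with $y$ in a pair of $Q_\ell$. The cases with $\ell\le\operatorname{lev}(a)\le\ell+2$ contribute at most $3n$ in total.

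Otherwise $a\in N_{\ell+3}$. The points $x^{(\ell-3)}$ and $y^{(\ell-3)}$ are distinct and at distance less than $2^{\ell+1}$. Hence one of them, say $z$, has level in $[\ell-3,\ell]$. Charge $a$ to $z$. We have
$$D(a,z)<2^{\ell+1}+2^\ell+2^{\ell-2}<2^{\ell+2},$$
so distinct points of $N_{\ell+3}$ are charged to distinct points at this scale. Each $z$ is charged at no more than four scales. ∎

In particular, at most $7n$ scales have a message, and there are $O(nI)$ nodes over all scales.

### 3.4 Storing Inner Products

Fix a sufficiently large constant $K\ge1$. Define
$$\rho(s)=\begin{cases}2^{-s/2}&s\ge0,\\2^{K|s|}&s<0,\end{cases}\qquad\qquad r_i=K(\epsilon\sqrt A)^{1/2}\rho(i-h).$$

**Definition 3.3.** Vectors $\varphi_a,\psi_a$ in a real Hilbert space, indexed by the nodes of one scale, are *admissible* if $\|\varphi_a\|,\|\psi_a\|\le r_{\operatorname{dep}(a)}$ for all $a$. For $(x,y)\in Q_\ell$ they define
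$$\Sigma(x,y)=\sum_{a\in C(x)}\sum_{b\in C(y)}\langle\varphi_a,\psi_b\rangle.$$

**Lemma 3.4.** *Suppose admissible vectors are given at each scale with $Q_\ell\ne\emptyset$. Then each such scale has a self-delimiting string that, together with the tree and $Q_\ell$, determines every $\Sigma(x,y)$ up to $\pm O(\epsilon)$. These strings have total length $O(nkA)$.*

*Proof.* Add one new orthogonal direction for the vectors $\varphi_a$ and another for the vectors $\psi_a$. In this way we make all norms exactly $r_{\operatorname{dep}(a)}$ without changing any $\langle\varphi_a,\psi_b\rangle$.

*Predictions.* Draw independent standard Gaussian vectors in the span of our vectors. For a node $a$ of depth $i$, store the signs of the inner products of $\varphi_a$ and of $\psi_a$ with the first
$$T_i=\left\lceil8\pi^2K^4\,kA\,2^{-|i-h|/8}\right\rceil$$
Gaussians. By Lemma 3.2(ii), this takes $O(nkA+nI)$ bits over all scales.

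Let $(a,b)$ be linked, with depths $i=h+s$ and $j=h+t$, and let $T=\min\{T_i,T_j\}$. Corresponding signs of $\varphi_a$ and $\psi_b$ disagree with probability equal to their angle divided by $\pi$. If a fraction $\theta$ of the first $T$ signs disagree, we predict the value $E=r_ir_j\cos(\pi\theta)$. Hoeffding's inequality gives
$$\Pr\big[|E-\langle\varphi_a,\psi_b\rangle|\ge v\big]\le2\exp\left(-\frac{2Tv^2}{\pi^2r_i^2r_j^2}\right).$$

*Corrections.* Set $\tau_{ij}=\epsilon2^{-(|s|+|t|)/8}$. Let $z$ be an integer nearest to $(\langle\varphi_a,\psi_b\rangle-E)/\tau_{ij}$. We store $z$ for every linked pair. The corrected value $E+z\tau_{ij}$ has error at most $\tau_{ij}$. Since $\sum_{i,j}\tau_{ij}=O(\epsilon)$, we get the required accuracy for every outcome of the Gaussians.

It remains to encode the corrections. If $|z|\ge m\ge1$, the prediction error is at least $m\tau_{ij}/2$. Substituting the parameters gives
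$$\Pr[|z|\ge m]\le2e^{-\Lambda m^2},\qquad\Lambda=\Lambda(s,t)=4k\,w(s)w(t),\tag{8}$$
where $w(s)=2^{s/2}$ for $s\ge0$ and $w(s)=2^{-3K|s|}$ for $s<0$.

For each $(i,j)$, the decoder can list the linked pairs with these depths. Encode the entire list of their corrections with the Shannon prefix code for the product distribution whose marginals are $e^{-\Lambda z^2/2}/Z$ on $\mathbb Z$, where $Z$ is the normalizing sum. Its expected length is at most one bit, plus $\log Z+O(\Lambda\,\mathbb Ez^2)$ for each pair. This uses only linearity of expectation.

By (8), the cost of a pair is $O(e^{-\Lambda/2})$ when $\Lambda\ge1$, and $O(\log(2/\Lambda))$ when $\Lambda<1$. In both cases it is $O(J(\Lambda))$, for the decreasing function
$$J(\Lambda)=e^{-\Lambda/2}\log(2+1/\Lambda).$$
At each scale in turn, fix an outcome whose length is at most the expectation. Lemma 3.2 holds whichever sets $Q_\ell$ result.

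*Total length.* For $s\ge t$, Lemma 3.2 bounds the number of linked pairs with depths $h+s$ and $h+t$, in either order and over all scales, by $14n\lambda^{h+t+5}\le14nA\lambda^t$. So the corrections take
$$O(nI^2)+O(nA)\sum_{s\ge t}\lambda^tJ(\Lambda(s,t))$$
bits. We show that the sum is $O(1)$.

If $t\ge0$, then $\Lambda/2=2k\,2^{(s+t)/2}\ge kt+2^{s/2}$. These terms contribute $O\big(\sum_{s\ge0}(s+1)\exp(-2^{s/2})\big)=O(1)$.

If $t<0$, then $\lambda^t\le2^{-|t|}$, and $\Lambda\ge2^{s/2-6K|t|}$ for every $s\ge t$. There are $O(|t|)$ values of $s$ in $[t,12K|t|]$, and each has $J=O(|t|)$. The values of $J$ for larger $s$ sum to $O(1)$. These terms therefore contribute $O\big(\sum_{t<0}2^{-|t|}t^2\big)=O(1)$. ∎

### 3.5 The Vectors for $p\le2$

By Fact 2.4 there are unit vectors $g(x)$ with $\langle g(x),g(y)\rangle=e^{-F_\ell(x,y)}$. For a node of depth $0$, let $\varphi_a=\psi_a=g(a)$. For a node of depth $i\ge1$, let $\varphi_a=\psi_a=g(a)-g(a^-)$, whose squared norm is at most $2F_\ell(a,a^-)$. In both cases, (2) gives
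$$\|\varphi_a\|^2\le8\cdot2^{-pi}\lesssim\epsilon\sqrt A\;2^{-p(i-h)}.$$
So the vectors are admissible.

Both sums in $\Sigma(x,y)$ telescope, and $\Sigma(x,y)=e^{-F_\ell(\tilde x,\tilde y)}$. This value is at least $1/e-O(\epsilon)$. Taking logarithms and using (7), we see that the string of Lemma 3.4 is a message satisfying (6).

### 3.6 The Vectors for $p>2$

Put $\beta=p-2$ and $q=p/(p-1)$. We need two lemmas, both proved in Appendix A. The first separates the variables in the second derivative of $|x-y|^p$.

**Lemma 3.5.** *For $\beta>0$ there are a separable real Hilbert space $\mathcal H$ and bounded measurable maps $\xi,\zeta:\mathbb R\to\mathcal H$ such that, for all real $x,y$,*
$$|x-y|^\beta=(|x|^\beta+|y|^\beta)\,\langle\xi(x),\zeta(y)\rangle.$$

The second approximates the pairing of $\ell_q$ with $\ell_p$ by an inner product.

**Lemma 3.6.** *There are maps $\Gamma$ and $\Gamma_R$, for $R\ge1$, from $\mathcal H^d$ into a common Hilbert space, with the following property. If $\sum_\omega\|U(\omega)\|^q\le1$ and $\sum_\omega\|W(\omega)\|^p\le1$, then*
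$$\|\Gamma(U)\|\le1,\qquad\|\Gamma_R(W)\|\le R^{1/2-1/p},$$
$$\Big|\langle\Gamma(U),\Gamma_R(W)\rangle-\sum_\omega\langle U(\omega),W(\omega)\rangle\Big|\le R^{-1/p}.$$

**Local coordinates.** Fix a node $o$ of depth $0$. Let $Q^o$ consist of the pairs $(x,y)\in Q_\ell$ with $x^{(\ell)}=o$, and let $V^o$ be the union of their chains $C(x)\cup C(y)$. All of $V^o$ lies within distance $5\cdot2^\ell$ of $o$. By Fact 2.3, $V^o$ has $O(2^{kt})$ nodes of depth $t$, and each node belongs to $O(1)$ of the sets $V^o$.

Identify $a\in V^o$ with the vector $(f(a)-f(o))/2^\ell$. If $a$ has depth $0$, redefine $a^-$ to be the zero vector. The *displacement* $u_a=a-a^-$ then satisfies $\|u_a\|_p\le5\cdot2^{-\operatorname{dep}(a)}$. Define
$$c(a,b)=\|a-b\|_p^p-\|a^--b\|_p^p-\|a-b^-\|_p^p+\|a^--b^-\|_p^p.$$
For $(x,y)\in Q^o$, telescoping gives
$$F_\ell(\tilde x,\tilde y)=\|\tilde x\|_p^p+\|\tilde y\|_p^p+\sum_{a\in C(x)}\sum_{b\in C(y)}c(a,b).\tag{9}$$

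**Lemma 3.7.** *There are Hilbert space vectors $\varphi^o_a,\psi^o_a$, for $a\in V^o$, with the following properties. If $a$ and $b$ have depths $h+s$ and $h+t$, then*
$$\|\varphi^o_a\|,\ \|\psi^o_a\|\lesssim(\epsilon\sqrt A)^{1/2}\,2^{-s+\beta\max\{-s,0\}},$$
$$|\langle\varphi^o_a,\psi^o_b\rangle-c(a,b)|\lesssim\epsilon\,2^{-|s|-|t|}.$$

*Proof.* Let $\omega$ range over the $d$ coordinates. Absolute values, products and powers of vectors are taken coordinatewise. Write $a_\alpha=a^-+\alpha u_a$. Since $|\cdot|^p$ is twice continuously differentiable,
$$c(a,b)=-p(p-1)\sum_\omega u_a(\omega)u_b(\omega)\int_0^1\!\!\int_0^1|a_\alpha(\omega)-b_{\alpha'}(\omega)|^\beta\,d\alpha\,d\alpha'.$$

Lemma 3.5 splits this into two terms, one containing $|a_\alpha|^\beta$ and the other $|b_{\alpha'}|^\beta$. We treat the first. The second is handled in the same way with the two sides exchanged, and we take the direct sum of the resulting vectors. The first term equals $\sum_\omega\langle U_a(\omega),W_b(\omega)\rangle$, where
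$$U_a(\omega)=-p(p-1)u_a(\omega)\int_0^1|a_\alpha(\omega)|^\beta\xi(a_\alpha(\omega))\,d\alpha,\qquad W_b(\omega)=u_b(\omega)\int_0^1\zeta(b_\alpha(\omega))\,d\alpha.$$

Write $z\succeq a$ if $z$ lies on the path from $a$ to the top of its chain, including both ends. Set
$$Y_a=\sum_{z\succeq a,\ \operatorname{dep}(z)\le h}|u_z|,\qquad Z_a=\sum_{z\succeq a,\ \operatorname{dep}(z)>h}|u_z|.$$
Then $|a_\alpha|\le Y_a+Z_a$. Splitting $U_a(\omega)$ in the ratio $Y_a(\omega)^\beta:Z_a(\omega)^\beta$ gives $U_a=U'_a+U''_a$, where at every coordinate
$$\|U'_a\|\lesssim|u_a|Y_a^\beta,\qquad\|U''_a\|\lesssim|u_a|Z_a^\beta,\qquad\|W_b\|\lesssim|u_b|.$$
We represent the contributions of $U'_a$ and $U''_a$ separately, and again take a direct sum.

*The coarse part.* Let $\kappa=k/(2p)$, and define nonnegative vectors $B,G_a\in\mathbb R^d$ by
$$B^p=\sum_{z\in V^o,\ \operatorname{dep}(z)\le h}\big|2^{-\kappa\operatorname{dep}(z)}u_z\big|^p,\qquad G_a^p=\sum_{z\succeq a,\ \operatorname{dep}(z)\le h}\big|2^{\kappa\operatorname{dep}(z)}u_z\big|^p.$$
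The first sum has $O(2^{km})$ terms of depth $m$, and the second has at most one. Therefore
$$\|B\|_p^p\lesssim S_h,\qquad\|G_a\|_p^p\lesssim S_h.$$

A node $z\succeq a$ of depth $m\le h$ satisfies $|u_z|\le\min\{2^{\kappa m}B,\,2^{-\kappa m}G_a\}$. In each coordinate, sum the two geometric series on either side of their crossing point. This gives
$$Y_a\lesssim\sqrt{BG_a}.\tag{10}$$

Discard the coordinates where $B=0$, since $U'_a$ vanishes there. Define
$$\varphi'_a=\big(B(\omega)^{-\beta/2}U'_a(\omega)\big)_\omega,\qquad\psi'_b=\big(B(\omega)^{\beta/2}W_b(\omega)\big)_\omega.$$
Their inner product is exactly $\sum_\omega\langle U'_a(\omega),W_b(\omega)\rangle$. By (10), Hölder's inequality and (3),
$$\|\varphi'_a\|^2\lesssim\sum_\omega u_a(\omega)^2G_a(\omega)^\beta\le\|u_a\|_p^2\|G_a\|_p^\beta\lesssim4^{-h-s}S_h^{1-2/p}\asymp\epsilon\sqrt A\;4^{-s}.$$
The same calculation with $B$ in place of $G_a$ gives $\|\psi'_b\|^2\lesssim\epsilon\sqrt A\;4^{-t}$.

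*The fine part.* If $s\le0$ then $U''_a=0$, and we set $\varphi''_a=0$. Otherwise we use $\|Z_a\|_p\lesssim2^{-h}$. By Hölder's inequality, there is a constant $C$ such that
$$\bar U_a=\frac{U''_a}{C\,2^{-h-s-\beta h}}\qquad\text{and}\qquad\bar W_b=\frac{W_b}{C\,2^{-h-t}}$$
satisfy the hypotheses of Lemma 3.6. Put $M=(\epsilon\sqrt A)^{1/2}$ and $R_t=A\,2^{2p\max\{-t,0\}}$, and define
$$\varphi''_a=M2^{-s}\,\Gamma(\bar U_a),\qquad\psi''_b=C^2M^{-1}2^{-ph-t}\,\Gamma_{R_t}(\bar W_b).$$

By (3) and (4), $2^{-ph}A^{-1/p}\lesssim\epsilon$. Hence
$$\|\varphi''_a\|\le M2^{-s},\qquad\|\psi''_b\|\lesssim M2^{-t+\beta\max\{-t,0\}}.$$
Finally, for $s>0$ the inner product $\langle\varphi''_a,\psi''_b\rangle$ differs from $\sum_\omega\langle U''_a(\omega),W_b(\omega)\rangle$ by at most
$$C^22^{-ph-s-t}R_t^{-1/p}\lesssim\epsilon\,2^{-s-|t|}.\qquad∎$$

**The message.** Place the vectors for different $o$ in orthogonal subspaces. Let $\varphi_a=\varphi_a^o$ for $o=a^{(\ell)}$, or zero if $a\notin V^o$. Let $\psi_b=\bigoplus_{o:\,b\in V^o}\psi_b^o$. This sum has $O(1)$ terms, so the vectors are admissible for a large enough $K$.

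For $(x,y)\in Q^o$, Lemma 3.7 shows that $\Sigma(x,y)$ is within $O(\epsilon)$ of the double sum in (9). The message consists of the string from Lemma 3.4, followed by $\|a\|_p^p$ rounded to a multiple of $\epsilon$, for every $o$ and $a\in V^o$. By (7) and (9), it satisfies (6). The rounded norms take $O(I)$ bits each, and $O(nI^2)=O(nA)$ bits over all scales.

### 3.7 The Sketch

The sketch has three parts:

- The parent function, which is one of at most $n^n$ maps and takes $\lceil n\log n\rceil$ bits.
- The levels, which take $O(n\log\log\Phi)$ bits.
- The messages in decreasing order of scale, which take $O(nkA)$ bits.

This is the size claimed in Theorem 2.1. Decoding only compares stored signs, so neither the Hilbert space vectors nor the Gaussians need to be stored.

## 4 Estimation Algorithm

The estimation algorithm reads the tree and repeats the process of Section 3.2. From $P_\ell$ it computes $Q_\ell$, the chains and the linked pairs. If $Q_\ell\neq\emptyset$, it reads the next message and obtains $\hat F_\ell$. It then computes $P_{\ell-1}$.

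All distances are at least $1$, so Claim 3.1 implies $P_{-1}=\emptyset$. Thus each pair $x\ne y$ is settled at some scale $\ell$, and we return
$$2^\ell\big(\hat F_\ell(x,y)+\delta\big)^{1/p}.$$
By (6), this is at least $D(x,y)$. A settled pair has $F_\ell(x,y)>2^{-p}-2\delta\ge2^{-p-1}$, so the answer is at most $(1+2^{p+2}\delta)D(x,y)$. Rescaling $\epsilon$ by a constant proves Theorem 2.1. ∎

## 5 Lower Bounds

Take $n$ leaves of the complete $\lambda$-ary tree of height $H$. Let $j(x,y)$ be the height of the lowest common ancestor of $x$ and $y$. Put $d_j=3(2^j-1)$, so that
$$d_j-1=2(d_{j-1}+1).\tag{11}$$
Call a metric on these leaves *near-tree* if $|D(x,y)-d_{j(x,y)}|\le1$ for all $x\ne y$. Call a family of metrics *separated* if any two members differ on some pair by a factor greater than $1+\epsilon$.

**Lemma 5.1.** *A near-tree metric has doubling dimension at most $k$ and distances in $[2,3\cdot2^H]$. If $\epsilon<1$ and $\mathcal F$ is a separated family of near-tree metrics on the same leaves, then sketching all labelings of its members takes at least $\log n!+\log|\mathcal F|-kn$ bits.*

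*Proof.* Consider a ball of radius $r$, and let $j\le H$ be largest with $d_j-1\le r$. The ball lies in one subtree of height $j$. If $j=0$, it is a single point. Otherwise it is covered by $\lambda$ subtrees, each of diameter at most $d_{j-1}+1\le r/2$.

By (11), a correct sketch determines $j$ on every pair of labels. It therefore determines the labeling up to an automorphism of the tree spanned by the $n$ leaves. If the internal vertices of this tree have $m_v\le\lambda$ children, the number of automorphisms is at most
$$\prod_vm_v!\le\lambda^{\sum_v(m_v-1)}=\lambda^{n-1}.$$
For a given labeling, the sketch is correct for at most one member of $\mathcal F$. So there are at least $n!\,|\mathcal F|/\lambda^{n-1}$ distinct sketches. ∎

**The base embedding.** Give each tree vertex $z$ of height $s<H$ its own coordinate. This coordinate equals $c_s$ on the leaves below $z$ and zero elsewhere, where $2c_s^p=d_{s+1}^p-d_s^p$. Note that $c_s\ge2^s$. The resulting $\ell_p$ distances are exactly $d_{j(x,y)}$. Moving every point by at most $1/2$, possibly in a larger $L_p$ space, gives a near-tree metric. By Fact 2.5 it is an $\ell_p$-metric.

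**Groups.** Each construction below chooses new integers $h$ and $N$ with $2^h\lesssim N\le\lambda^h$ and $2N\le n$. A *group* occupies a subtree of height $h+1$. It has $N$ *probes* below one child of the subtree's root, and $N$ *data points* below another.

We use $g=\lfloor n/(2N)\rfloor$ groups, so there are at least $n/4$ data points. The remaining points go into one more subtree and are not moved. Height $H=h+1+\lceil\log_\lambda(g+1)\rceil$ suffices. Then $2^H=O(n)$. Since $n\ge A$ is large, all distances lie in $[1,n^2]\subseteq[1,\Phi]$.

**Lemma 5.2 ($1\le p\le2$).** *Under the hypotheses of Theorem 2.2, there is a separated family of near-tree metrics in $\mathcal D^k_p(n,\Phi)$ with $\log|\mathcal F|=\Omega(nkA)$.*

*Proof.* Let $m=\lfloor cA\rfloor$ for a small constant $c\le1/2$. Take $N=\lambda m$ and $h=\lceil(\log A)/k\rceil+1$. Divide $\{1,\dots,N\}$ into $m$ blocks of size $\lambda$.

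In each group, give the $i$th probe the vector $e_i/2\in\ell_2^N$. Give each data point $x$ the vector $\mathbf 1_{E_x}/(2\sqrt m)$, where $E_x$ contains an arbitrary element of each block. Map these vectors into $L_p$ by Fact 2.5, and append them to the base embedding as new coordinates.

For a data point $x$ and the $i$th probe $y$ of its group,
$$D(x,y)^p=d_{h+1}^p+2^{-p/2}\left(1-\frac{\mathbf 1[i\in E_x]}{\sqrt m}\right)^{p/2}.$$
The two possible values differ by at least $1/(4\sqrt m)$. By (2), both are $O(2^{ph})=O(1/(\epsilon\sqrt A))$. Their ratio is thus $1+\Omega(\epsilon/\sqrt c)$, which exceeds $(1+\epsilon)^p$ for small $c$. So the family is separated. Each data point has $\lambda^m$ choices, which gives $\log|\mathcal F|\ge nkm/4$. ∎

**Lemma 5.3 ($p>2$).** *Under the hypotheses of Theorem 2.2, there is a separated family of near-tree metrics in $\mathcal D^k_p(n,\Phi)$ with $\log|\mathcal F|=\Omega(nA)$.*

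*Proof.* Take $h=\lfloor(\log A)/k\rfloor-h_0$ for a large constant $h_0$, and $N=\lambda^h$. The probes of a group then fill a subtree of height $h$. Choose an arbitrary sign $\sigma_{xy}$ for each data point $x$ and each probe $y$ in the same group.

*The perturbation.* Let $z$ be a vertex of height $s\in\{0,\dots,h\}$ in a probe subtree, and put $t=h-s$. Replace the coordinate of $z$ by the $L_p$ space of independent uniform signs $(\chi_y)$, indexed by the $\lambda^s$ probes $y$ below $z$. The old coordinate values become constant functions. Define
$$w_t=\frac{2^{t(k/2-p)}}{S_h},\qquad\theta_s=\frac{w_t^{1/p}}2,\qquad\eta_s=\frac{w_t^{1/p}\lambda^{-t/p}\lambda^{-s/2}}{2\sqrt p}.$$
In the space of $z$, add $\theta_s\chi_y$ to each probe $y$ below $z$. Add $\eta_s\sum_{y\text{ below }z}\sigma_{xy}\chi_y$ to each data point $x$ of the group.

Since $\sum_tw_t=1$, each probe moves by exactly $1/2$. Khintchine's inequality states that $\|\sum_y v_y\chi_y\|_p\le\sqrt p\,\|v\|_2$. The probe subtree has $\lambda^t$ vertices of height $s$, so the $p$th power of the movement of a data point is at most
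$$\sum_s\lambda^t\big(\sqrt p\,\lambda^{s/2}\eta_s\big)^p=2^{-p}.$$
Thus the metric is near-tree.

*Reading a sign.* Consider $D(x,y)^p$ for a data point $x$ and a probe $y$ of its group. Only the ancestors of $y$ in the probe subtree make contributions that depend on the signs $\sigma$. The ancestor of height $s$ contributes $g_s(\theta_s-\sigma_{xy}\eta_s)$, where
$$g_s(v)=\mathbb E\,|c_s+v\chi_y+W|^p.$$
Here $W$ is $\eta_s$ times a sum of $\lambda^s-1$ further independent uniform signs. Its law does not depend on $\sigma$. Hence $D(x,y)$ depends on $\sigma_{xy}$ alone.

The function $g_s$ is even. The variable $v\chi_y+W$ is symmetric, so it is nonnegative with probability at least $1/2$. This gives
$$g_s''(v)\ge\tfrac12p(p-1)c_s^{p-2}\ge c_s^{p-2}.$$
It follows that $g_s'(v)\ge c_s^{p-2}v$ for $v\ge0$. As $\eta_s\le\theta_s$,
$$g_s(\theta_s+\eta_s)-g_s(\theta_s-\eta_s)\ge2c_s^{p-2}\theta_s\eta_s.$$

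All heights change the distance in the same direction. So the two possible values of $D(x,y)^p$ differ by at least a constant times
$$\sum_{t=0}^h2^{(h-t)(p-2)}\,w_t^{2/p}\,\lambda^{-t/p}\lambda^{-(h-t)/2}=2^{h(p-2)}\lambda^{-h/2}\sum_{t=0}^hw_t^{2/p}(S_hw_t)^{1-2/p}=2^{ph}\gamma(h).$$
Both values are $O(2^{ph})$, so their ratio is $1+\Omega(\gamma(h))$, with constants independent of $h_0$.

Finally, $S_{m+1}=1+2^{k/2-p}S_m\le2^{1+k/2}S_m$ for all $m\geq0$, and so $\gamma(m)\ge2\gamma(m+1)$. Applying (3) to $h+h_0$ gives $\gamma(h)\gtrsim2^{h_0}\epsilon$. For large enough $h_0$, the family is separated. It satisfies $\log|\mathcal F|\ge nN/4=\Omega(nA)$. ∎

The dependence on $\Phi$ is obtained by a doubling version of the argument in [IW17].

**Lemma 5.4.** *If $\Phi\ge n^2$ and $\epsilon<1$, then*
$$b_{1+\epsilon}(\mathcal D_p^k(n,\Phi))\ge\log n!+\Omega(n\log\log\Phi)-O(n).$$

*Proof.* Let $M=\lfloor(\log\Phi)/2\rfloor$. Split the points into pairs, leaving one singleton if $n$ is odd. Put these parts at the leaves of a binary tree of height $\lceil\log\lceil n/2\rceil\rceil$. Points in parts that meet at height $j\ge1$ are at distance $2^{M-1+j}$. Within each pair, choose any distance in $\{2^0,\dots,2^{M-1}\}$.

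This is an ultrametric with distances in $[1,\Phi]$. It embeds in $\ell_p$ with one coordinate per tree vertex, as above. Each ball with more than one point splits into two sets of at most half its diameter, so the doubling dimension is at most $1$.

A correct sketch determines all distances exactly. It therefore determines the labeling up to at most $2^{n-1}$ tree automorphisms. Hence there are at least $n!\,M^{\lfloor n/2\rfloor}/2^{n-1}$ sketches. ∎

*Proof of Theorem 2.2.* We have $\log n!\ge n\log n-2n$. By Lemmas 5.1–5.3, the sketch size exceeds $n\log n$ by at least $\Omega(nkA)-O(nk)$. By Lemma 5.4, it also exceeds $n\log n$ by at least $\Omega(n\log\log\Phi)-O(n)$. Average the two bounds. For small $\epsilon_0$, the term $nkA$ absorbs the negative terms. ∎

**Observation 5.5 (unlabeled points).** If the summary algorithm may rename the points, both theorems hold without the term $n\log n$. For the upper bound, number the points in preorder, so that the tree takes $2n$ bits. For the lower bound, note that appending the renaming to a sketch costs $\lceil\log n!\rceil$ bits.

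**Observation 5.6 (general metrics).** For fixed $k$, small $\epsilon$, $n\ge\epsilon^{-k}$ and $\Phi\ge n^2$, arbitrary metrics of doubling dimension at most $k$ require $n\log n+\Omega_k(n\epsilon^{-k})$ bits. The same then holds for subsets of $\ell_\infty$. To see this, let $2^h$ be a small constant times $1/\epsilon$, and take $N=\lambda^h$. Add to the base metric any metric whose nonzero values lie in $\{1/2,1\}$. Its values on the pairs of data points and probes within groups can be chosen freely and recovered from the sketch, so Lemma 5.1 applies.

## Appendix A: Two Kernels

*Proof of Lemma 3.5.* We use Fourier inversion in logarithmic coordinates, a standard device for Schur multipliers (see, e.g., [PS11]).

Let $m(x,y)=|x-y|^\beta/(|x|^\beta+|y|^\beta)$, with $m(0,0)=1$. If $xy=0$, then $m(x,y)=1$. Otherwise $m(x,y)=1+g_\pm(\ln|x|-\ln|y|)$, where the subscript is the sign of $xy$ and
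$$g_\pm(v)=\frac{|e^v\mp1|^\beta}{e^{\beta v}+1}-1.$$

Each $g=g_\pm$ is even and absolutely continuous. Both $g$ and $g'$ decay exponentially at infinity, and $|g'(v)|=O(1+|v|^{\beta-1})$ near zero. Hence $g,g'\in L_1$, and $g'\in L_r$ for some $1<r\le2$. By the Hausdorff–Young inequality, $\theta\hat g(\theta)\in L_{r/(r-1)}$. Hölder's inequality then shows that $\hat g$ is integrable on $|\theta|>1$. It is also bounded, so $\hat g\in L_1$.

With a suitable normalization of $\hat g$, Fourier inversion gives
$$g(v-v')=\int\hat g(\theta)\big(\cos\theta v\cos\theta v'+\sin\theta v\sin\theta v'\big)\,d\theta.$$
This is the inner product of two bounded continuous maps into $L_2(|\hat g|\,d\theta;\mathbb R^2)$, one of which carries the sign of $\hat g$.

For each of the four sign patterns of $(x,y)$, evaluate the appropriate two maps at $\ln|x|$ and $\ln|y|$. Set each map to zero when its argument does not have the prescribed sign. The direct sum of these four pairs of maps and the constant $1$ gives $\xi$ and $\zeta$. ∎

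*Proof of Lemma 3.6.* Let $\sigma=1/2-1/p=1/q-1/2$. For real $v$, let $e(v)\in L_2(\mathbb R)$ be the function $\tau\mapsto\sqrt{2\sigma}\exp(-\sigma(\tau-v))\mathbf 1[\tau\ge v]$. Then $\langle e(v),e(v')\rangle=\exp(-\sigma|v-v'|)$.

Put $\mu_\omega=\|U(\omega)\|^q$ and $\nu_\omega=\|W(\omega)\|^p$. Define
$$\Gamma(U)=\big(\mu_\omega^{-\sigma}\,U(\omega)\otimes e(\ln\mu_\omega)\big)_\omega,\qquad\Gamma_R(W)=\big((R\nu_\omega)^\sigma\,W(\omega)\otimes e(\ln(R\nu_\omega))\big)_\omega,$$
with zero entries mapped to zero. The squared norms of these vectors are $\sum_\omega\mu_\omega\le1$ and $R^{2\sigma}\sum_\omega\nu_\omega\le R^{2\sigma}$.

A coordinate with $\mu_\omega\nu_\omega\neq0$ contributes
$$\langle U(\omega),W(\omega)\rangle\cdot\min\{1,(R\nu_\omega/\mu_\omega)^{2\sigma}\}$$
to their inner product. There is no error unless $R\nu_\omega<\mu_\omega$. In that case the error is at most $\mu_\omega^{1/q}\nu_\omega^{1/p}\le R^{-1/p}\mu_\omega$. Summing over $\omega$ proves the lemma. ∎
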